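# The Physical Cache of GRADES: Server Load and Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The similarity caching policy GRADES runs gradient descent on virtual points but serves users with real objects. It swaps in a requested object whenever that object is closer to a virtual point than the one stored for it. We ask how many swaps this takes and how good the stored objects are. We assume i.i.d. requests with a density on $\mathbb R^d$, a catalog containing every request, step sizes $ct^{-a}$, no grafting, and convergence of the virtual points to a regular local minimum. The number of swaps in $T$ requests is then almost surely of order $T^{1-2a/3}$ for $d=1$, with a constant given by the Airy function. For $d\ge2$ it is of order $T^{1-ad/2}$ if $a<2/d$, and of order $\log T$ otherwise. For $a>2/d$, the cache eventually holds exactly the past requests nearest to the limit. For $d\ge3$ and $a<2/d$, the swaps amplify gradient noise. If that noise is well conditioned, the long-run squared error of a stored object exceeds that of its virtual point by a factor asymptotic to $d/\ln d$ as $d$ grows. A modified rule needs $O(\log T)$ swaps and, near the minimum, avoids this amplification.**

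## I. INTRODUCTION

A similarity cache saves a trip to the server by answering a request with a nearby stored object [2], [3]. When objects are embedded in $\mathbb R^d$, choosing what to store resembles clustering, with one difference. A cluster center may be any vector, while a cached object must exist and must be retrieved.

Sabnis et al. [1] bridge this difference with two caches. In their policy GRADES, a *virtual cache* (VC) holds $k$ vectors that follow stochastic gradient descent. A *physical cache* (PC) holds one real object for each vector. A *matching rule* replaces this object whenever a request lands closer to the vector.

The convergence theorem of [1] concerns the VC. Users, however, are served by the PC, and every replacement in the PC costs a retrieval. Does the PC converge too? How much load does it put on the server? Is it as accurate as the VC?

We answer these questions for i.i.d. requests from a continuous catalog and step sizes $\eta_t=ct^{-a}$, without grafting. The results hold on the runs where the VC converges to a regular local minimum, as defined in Sect. III. On these runs the PC converges as well, and its load is given in Table I.

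TABLE I: Insertions per cache slot during $T$ requests

| Dimension | Step exponent | Order | Leading constant |
|---|---|---|---|
| $d=1$ | $0<a\le1$ | $T^{1-2a/3}$ | closed form |
| $d\ge2$ | $a<2/d$ | $T^{1-ad/2}$ | characterized for $d\ge3$ |
| $d\ge2$ | $a=2/d$ | $\log T$ | not identified |
| $d\ge3$ | $a>2/d$ | $\ln T$ | $1$ |

The exponent $a=2/d$ separates two behaviors. Above it, the matching rule eventually makes the same choices as an oracle that knows the limit and keeps the nearest request. Below it, gradient noise keeps evicting good objects. For well-conditioned noise and large $d$, the long-run squared error of the PC is then about $d/\ln d$ times that of the VC. We also show that a small change to the rule removes both the polynomial load and this amplification.

Sect. II reviews earlier work and Sect. III gives the model. Sect. IV states the results, and Sect. V works out examples. Proofs are in the appendices.

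## II. RELATED WORK

Policies such as SIM-LRU [3] and $q$LRU-$\Delta C$ [4] act directly on stored objects. AÇAI [5] rounds a fractional allocation over a finite catalog and bounds the resulting update cost. Atalar et al. [6] discretize a continuous request space and prove sublinear approximate regret, switching costs included. Consistent clustering [7] bounds the number of center changes needed to maintain a constant-factor approximation. These are global upper bounds for other algorithms. Our results are local, but they are two-sided and hold almost surely. We know of no earlier analysis of the matching rule.

The VC generalizes online $k$-means, for which convergence [8] and rates [9] have been studied. Those results concern centers that may be arbitrary vectors.

If the virtual point stood still, insertions would be the records of an i.i.d. sequence, counted by Rényi [10]. The motion of the target is what produces the other regimes, whose limit equations have relatives elsewhere. Ferkinghoff-Borg et al. [11] found that a balance of diffusion and fragmentation is solved by Airy functions, and our one-dimensional equation is of that type. Our limit for $d\ge3$ resembles the Markov voting models of Ferejohn et al. [12], in which random proposals challenge a status quo. They prove existence and concentration of stationary laws for their voting rules; we need sharp asymptotics in the dimension.

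We borrow the use of weighted occupation measures from Pelletier [13] and from Lamberton and Pagès [14].

## III. PROBLEM DEFINITION

Requests $x_1,x_2,\dots$ are i.i.d. with a compactly supported density $\lambda$ on $\mathbb R^d$. As in the experiments of [1], every request is in the catalog, and the hit threshold equals the retrieval cost $C_r$. Norms are Euclidean. The dissimilarity cost is $h(\|x-y\|)$, where $h\ge0$ is continuous and non-decreasing and $h(0)<C_r$. A state $\mathbf y=(y^{(1)},\dots,y^{(k)})$ has expected cost

$$\mathcal C(\mathbf y)=\mathbb E\min\Big\{C_r,\ \min_i h(\|x-y^{(i)}\|)\Big\}.\tag{1}$$

Once the cache is full, the VC evolves as

$$\mathbf y_{t+1}=\mathbf y_t-\eta_t\,g(x_t,\mathbf y_t),\qquad \eta_t=ct^{-a},\quad c>0,\quad 0<a\le1.\tag{2}$$

Here $g$ is the update direction of GRADES, which inside its projection ball is the gradient of the cost of the current request. No second policy is grafted.

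Slot $i$ of the PC holds a past request $p_t^{(i)}$. A request is a *virtual hit of slot $i$* if $y_t^{(i)}$ is its closest virtual point and $h(\|x_t-\hat y\|)\le C_r$. The matching rule sets $p_{t+1}^{(i)}=x_t$ when $x_t$ is such a hit and

$$\|x_t-\hat y\|<\|p_t^{(i)}-\hat y\|.\tag{3}$$

The point $\hat y$ may be $y_t^{(i)}$ or $y_{t+1}^{(i)}$; our results hold for both choices. Let $N_T^{(i)}$ be the number of insertions in slot $i$ up to time $T$.

We call $\mathbf y_*$ a *regular local minimum* if it satisfies three conditions.

- **(A1)** The points $y_*^{(i)}$ are distinct. At each of them $\lambda$ is continuous, with value $\lambda_i>0$.
- **(A2)** Near $\mathbf y_*$, the function $g$ is bounded, $\mathbb E\,g(x,\mathbf y)=\nabla\mathcal C(\mathbf y)$, and $\mathcal C$ is twice continuously differentiable. At $\mathbf y_*$ the gradient vanishes and the Hessian $H$ is positive definite. If $a=1$, all eigenvalues of $H$ exceed $1/(2c)$.
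- **(A3)** The matrix $\mathbb E[gg^\top]$ is continuous at $\mathbf y_*$, where it equals a positive definite matrix $\Sigma$.

Throughout, $\mathbf y_*$ is a regular local minimum and $\mathcal E$ is the event $\{\mathbf y_t\to\mathbf y_*\}$. By (A2), the excess cost near $\mathbf y_*$ is comparable to the squared distance from $\mathbf y_*$. We use that distance to measure accuracy.

Let $\Gamma$ solve $H\Gamma+\Gamma H=\Sigma$. Let $\Sigma_i$ and $\Gamma_i$ be the diagonal $d\times d$ blocks for slot $i$; both are positive definite. Finally, $\omega_d$ is the volume of the unit ball and $\beta_i=\lambda_i\omega_d$.

## IV. THE MATCHING RULE

### A. Tracking

An object at distance $r$ from its virtual point is replaced after about $r^{-d}$ requests. Meanwhile the virtual point diffuses by $\eta r^{-d/2}$, unless the gradient first confines it to a radius $\sqrt\eta$. Also, $t$ requests only resolve distances down to $t^{-1/d}$. This heuristic suggests the scale

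$$s_t=\begin{cases}\eta_t^{2/3},&d=1,\\ \eta_t^{1/2},&d\ge2,\ a\le2/d,\\ t^{-1/d},&a>2/d.\end{cases}\tag{4}$$

To state a precise bound, let $\zeta$ be the first time $t\ge t_0$ at which $\|\mathbf y_t-\mathbf y_*\|>\delta$. For a quantity $V_t$ attached to time $t$, write $\bar{\mathbb E}V_t=\mathbb E[V_t\mathbb 1_{\zeta>t}]$.

**Lemma IV.1.** *For sufficiently small $\delta$, sufficiently large $t_0$ and every $q\ge1$,*

$$\bar{\mathbb E}\|\mathbf y_t-\mathbf y_*\|^q=O(\eta_t^{q/2}),\qquad \bar{\mathbb E}\|p_t^{(i)}-y_t^{(i)}\|^q=O(s_t^q).$$

*Moreover, $p_t^{(i)}\to y_*^{(i)}$ almost surely on $\mathcal E$.*

The proof is in App. A.

### B. Server Load

Let $G\sim\mathcal N(0,\Gamma_i)$. For $d\ge3$ and $a<2/d$, the rescaled stored object will be described by a law $\pi_i$ satisfying

$$\omega_d\,\mathbb E\|x-G\|^d\;\pi_i(\mathrm dx)=\Pr\big(\|x-G\|<\|P-G\|\big)\,\mathrm dx,\tag{5}$$

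where $P\sim\pi_i$ is independent of $G$. The left side is the rate at which objects at $x$ are evicted, and the right side is the rate at which they are inserted. App. B shows that (5) has exactly one solution with finite $d$-th moment whenever $\Pr(\mathcal E)>0$.

**Theorem IV.2.** *Almost surely on $\mathcal E$, the following hold for each slot $i$.*

*(a) If $d=1$, then, with $\mathrm{Ai}$ the Airy function,*

$$N_T^{(i)}\sim\frac{(2\lambda_i^2\Sigma_i)^{1/3}}{3\,\mathrm{Ai}(0)}\sum_{t\le T}\eta_t^{2/3}.\tag{6}$$

*(b) If $d\ge2$ and $a\le2/d$, the ratio $N_T^{(i)}/\sum_{t\le T}\eta_t^{d/2}$ has positive lower limit and finite upper limit. If $d\ge3$ and $a<2/d$, it converges to $\beta_i\,\mathbb E\|P-G\|^d$.*

*(c) If $a>2/d$, then for all large $t$ the object $p_t^{(i)}$ is the request among $x_1,\dots,x_{t-1}$ nearest to $y_*^{(i)}$. Moreover $N_T^{(i)}\sim\ln T$.*

The proof is in App. B. The step-size condition of [1] amounts to $1/2<a\le1$, so under it part (c) covers every $d\ge4$. No policy that stores past requests can then be closer to $\mathbf y_*$ at large times. On the line, in contrast, every $a\le1$ gives a load of order at least $T^{1/3}$.

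### C. Accuracy

For $d\ge3$ and $a<2/d$, both caches fluctuate on the scale $\sqrt{\eta_t}$. The constants, however, are very different.

**Theorem IV.3.** *Let $d\ge3$, $a<2/d$ and $\Pr(\mathcal E)>0$. Almost surely on $\mathcal E$, the empirical law of the pairs*

$$\eta_t^{-1/2}\big(y_t^{(i)}-y_*^{(i)},\ p_t^{(i)}-y_*^{(i)}\big),\qquad t\le T,$$

*converges to that of $(G,P)$, and*

$$\frac{\sum_{t\le T}\|p_t^{(i)}-y_*^{(i)}\|^2}{\sum_{t\le T}\|y_t^{(i)}-y_*^{(i)}\|^2}\longrightarrow A_i=\frac{\mathbb E\|P\|^2}{\operatorname{tr}\Gamma_i}.$$

*(a) For every $u>0$,*

$$\Pr\big(\|P\|^2\le u\operatorname{tr}\Gamma_i\big)\le(1+u)(1+1/u)^{-d/2}.\tag{7}$$

*Hence $A_i\ge(1-o(1))\,d/(2\ln d)$ as $d\to\infty$, uniformly in $\Gamma_i$.*

*(b) Fix $\kappa\ge1$. If $\|\Gamma_i\|\le\kappa\operatorname{tr}\Gamma_i/d$, then $A_i=(1+o(1))\,d/\ln d$ as $d\to\infty$, uniformly over such $\Gamma_i$.*

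The limit $T\to\infty$ is taken first. The proof is in Apps. B and C.

The mechanism is that the volume of the replacement ball is the $d$-th power of its radius. Small fluctuations of the virtual point therefore inflate its mean volume greatly. In case (b), an object at rescaled distance $r$ is evicted about $\exp(d\operatorname{tr}\Gamma_i/r^2)$ times faster than it would be by a motionless target. The PC settles where this factor is roughly $d$.

### D. A Window Rule

Rule (3) lets the noise in $y_t^{(i)}$ enlarge the set of accepted requests. To prevent this, fix $b>0$ and replace (3) by

$$\|x_t-y_t^{(i)}\|\le\ell_t,\qquad \ell_t=(b/t)^{1/d}.\tag{8}$$

This rule is still reactive, keeps no extra state, and leaves the VC unchanged.

**Theorem IV.4.** *Use rule (8), with $\beta_ib\ge5$. Then $N_T^{(i)}\sim\beta_ib\ln T$ almost surely on $\mathcal E$. Moreover, let $\delta$ be sufficiently small and $t_0$ sufficiently large. If $\bar{\mathbb E}\|y_t^{(i)}-y_*^{(i)}\|^2\le B\eta_t$ for all large $t$, then for all large $t$*

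$$\bar{\mathbb E}\|p_t^{(i)}-y_*^{(i)}\|^2\le2\big(\sqrt{B\eta_t}+\ell_t\big)^2.$$

The proof is in App. D, and Lemma IV.1 guarantees that some $B$ exists. For $a<2/d$ we have $\ell_t=o(\sqrt{\eta_t})$. Any mean-square bound for the VC then passes to the PC with a factor $2+o(1)$, in every dimension.

The order of the term $\ell_t$ cannot be improved. By a union bound, with probability at least $1/2$ none of the first $t$ requests lies within $(4\beta_it)^{-1/d}$ of $y_*^{(i)}$, once $t$ is large.

## V. EXAMPLES

The numbers below come from the formulas; we ran no simulations.

Take $k=1$, $h(r)=r^2/2$, and $C_r$ so large that there are no misses. Take $c\le1$, with $c>1/2$ if $a=1$. Then $y_{t+1}=(1-\eta_t)y_t+\eta_tx_t$. If $\lambda$ is continuous and positive at the mean request, that mean is a regular minimum, with $H=I$ and $\Sigma=\operatorname{Cov}(x)$. Inequality (10) below holds on the whole convex hull of the catalog, so $\Pr(\mathcal E)=1$.

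*a) Following a running mean.* Let requests be uniform on $[0,1]$ and $\eta_t=1/t$. Then (6) gives

$$N_T\sim\frac{T^{1/3}}{6^{1/3}\mathrm{Ai}(0)}\approx1.55\,T^{1/3}.$$

An oracle that knew the mean would make about $\ln T$ insertions.

*b) Changing the dimension.* Let requests be uniform on $[0,1]^d$ and $\eta_t=t^{-0.6}$. For $d=1,2,3$ the load has order $T^{0.6}$, $T^{0.4}$ and $T^{0.1}$, respectively. For every $d\ge4$ it is asymptotic to $\ln T$.

*c) High dimension.* Let $d=100$, the dimension of two traces in [1], and let the steps decay very slowly ($a<0.02$). By (7), in the long run the stored object's squared error exceeds ten times the mean level $\eta_t\operatorname{tr}\Gamma_i$ of the VC more than 90% of the time. This holds for every noise covariance.

## VI. CONCLUSIONS

Near a regular minimum, the physical cache of GRADES converges with the virtual one, but it has its own phase diagram. With fast-decaying steps in dimension at least three, it eventually holds the nearest available objects. With slowly decaying steps, or on the line, it makes polynomially many retrievals. In high dimension, slowly decaying steps also make it much less accurate than the virtual cache. A shrinking acceptance window avoids both problems.

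We have not identified the load constants for $d=2$ or $a=2/d$. The analysis also does not cover finite catalogs, grafting, or the constant step sizes used in the experiments of [1].

## APPENDIX A: PROOF OF LEMMA IV.1

The following notation is used in all appendices. Fix a slot $i$ and translate so that $y_*^{(i)}=0$. Put

$$Y_t=y_t^{(i)},\quad P_t=p_t^{(i)},\quad R_t=\|P_t-Y_t\|,\quad \alpha_t=s_t^d,$$

$$Z_t=\frac{\mathbf y_t-\mathbf y_*}{\sqrt{\eta_t}},\qquad W_t=\frac{P_t-Y_t}{s_t},\qquad U_t=\begin{cases}W_t,&d=1,\\P_t/s_t,&d\ge2.\end{cases}$$

The symbols $\mathbb E_t$ and $\Pr_t$ condition on $x_1,\dots,x_{t-1}$, and $\Delta V_t=V_{t+1}-V_t$. The constant $K$ does not depend on $t$ and may change at each occurrence. One-step estimates are stated for large $t$ on $\{\zeta>t\}$. By (4), $1/t\le K\alpha_t$ and $\eta_t=o(s_t)$. For $d\ge2$ we also have $\sqrt{\eta_t}\le Ks_t$.

*Localization.* By (A1) and (A2), we can choose $r_0>0$, then $\delta$ small and $t_0$ large, so that the following hold whenever $t_0\le t<\zeta$.

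- The bounds of (A2) apply, and $\langle\mathbf y_t-\mathbf y_*,\nabla\mathcal C(\mathbf y_t)\rangle\ge\mu\|\mathbf y_t-\mathbf y_*\|^2$. Here $\mu>0$, and $2c\mu>1$ if $a=1$.
- Every point within $r_0$ of $Y_t$ is a virtual hit of slot $i$ and has density in $[\lambda_i/2,2\lambda_i]$.

The event $\mathcal E$ is contained in the union over $t_0$ of the events $\{\zeta=\infty\}$. It therefore suffices to prove almost sure statements on $\{\zeta=\infty\}$.

Let $e_t=2\eta_t\sup\|g\|$, with the supremum over the $\delta$-neighborhood, and let $\rho_t=\|Y_t\|+e_t$. For either choice of $\hat y$,

$$\|x_t-Y_t\|<\min(R_t-e_t,r_0)\ \Longrightarrow\ \text{insertion}\ \Longrightarrow\ \|x_t-Y_t\|<R_t+e_t.\tag{9}$$

Since $R_t$ is bounded, this has two consequences.

- **(F1)** An insertion has conditional probability at most $K(R_t+e_t)^d$.
- **(F2)** If $R_t\ge4e_t$, then with conditional probability at least $R_t^d/K$ the request is inserted and lies within $R_t/2$ of $Y_t$.

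*The virtual cache.* Let $q\ge2$ be even. Expand the $q$-th power of the norm in (2), and use $(\eta_t/\eta_{t+1})^{q/2}=1+qa/(2t)+O(t^{-2})$. This gives

$$\mathbb E_t\|Z_{t+1}\|^q\le\Big(1-q\mu\eta_t+\frac{qa}{2t}+o(\eta_t)\Big)\|Z_t\|^q+K\eta_t\big(1+\|Z_t\|^{q-2}\big).$$

For $a<1$ we have $1/t=o(\eta_t)$, and for $a=1$ we have $1/(2t)=\eta_t/(2c)$ with $1/(2c)<\mu$. Hence

$$\mathbb E_t\Delta\|Z_t\|^q\le\eta_t\big(K-\|Z_t\|^q/K\big).\tag{10}$$

*The physical cache.* Let $B_t=\eta_t^{1/6}\|Z_t\|$ if $d=1$, and $B_t=\|Z_t\|$ otherwise. We claim that

$$\mathbb E_t\Delta\|U_t\|^q\le\alpha_t\big(K+KB_t^{q+d}-\|U_t\|^{q+d}/K\big).\tag{11}$$

Suppose first that $d\ge2$. By (9), an inserted request has norm at most $\|P_t\|+2\rho_t$. If $\|P_t\|\ge8\rho_t$, the request in (F2) has norm at most $\frac34\|P_t\|$. Using (F1) and Young's inequality,

$$\mathbb E_t\Delta\|P_t\|^q\le K\rho_t(\|P_t\|+\rho_t)^{q+d-1}-\frac{\|P_t\|^{q+d}}{K}\mathbb 1_{\|P_t\|\ge8\rho_t}\le K\rho_t^{q+d}-\frac{\|P_t\|^{q+d}}K.$$

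Now divide by $s_{t+1}^q$. Since $\rho_t\le Ks_t(1+\|Z_t\|)$ and $(s_t/s_{t+1})^q\le1+K\alpha_t$, another use of Young's inequality gives (11).

Suppose next that $d=1$. Without an insertion, $P_t-Y_t$ moves by $\eta_tg^{(i)}$, whose conditional mean is $O(\eta_t^{3/2}\|Z_t\|)$. Compared with this move, an insertion increases the distance by at most $2e_t$. The event in (F2) reduces the distance from at least $\frac78R_t$ to at most $\frac58R_t$. Therefore

$$\mathbb E_t\Delta R_t^q\le K\eta_t^{3/2}\|Z_t\|R_t^{q-1}+K\eta_t^2(R_t+\eta_t)^{q-2}+K\eta_t(R_t+\eta_t)^q-R_t^{q+1}/K.$$

When $R_t<4e_t$, the third term absorbs the last one. Here $s_t=\alpha_t=\eta_t^{2/3}$, so $\eta_t^2/s_t^2=\alpha_t$ and $\eta_t^{3/2}/s_t=\alpha_t\eta_t^{1/6}$. Dividing by $s_{t+1}^q$ and using Young's inequality gives (11) again.

*Conclusion.* Multiply (10) by $\mathbb 1_{\zeta>t}\ge\mathbb 1_{\zeta>t+1}$ and take expectations. The sequence $m_t=\bar{\mathbb E}\|Z_t\|^q$ satisfies $m_{t+1}\le(1-\eta_t/K)m_t+K\eta_t$, so it is bounded. The same argument applied to (11), with $\|U\|^{q+d}\ge\|U\|^q-1$, bounds $\bar{\mathbb E}\|U_t\|^q$. As $q$ is an arbitrary even integer, the moment bounds follow.

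Markov's inequality and the Borel–Cantelli lemma then give, almost surely on $\{\zeta=\infty\}$,

$$\|Z_t\|+\|U_t\|=O(t^\epsilon)\quad\text{for every }\epsilon>0.\tag{12}$$

In particular $P_t\to0$. ∎

## APPENDIX B: PROOF OF THEOREM IV.2 AND OF THE LIMITS IN THEOREM IV.3

We work on $\{\zeta=\infty\}$ and use Lévy's extension of the Borel–Cantelli lemmas [15, Thm. 12.15]. It states that, almost surely, the number of adapted events that occur is finite if the sum of their conditional probabilities converges, and is asymptotic to that sum otherwise.

*1) The case $a>2/d$.* For large $t$, (9) shows that $x_t$ is inserted if $\|x_t\|<\|P_t\|-2\rho_t$, and is not inserted if $\|x_t\|>\|P_t\|+2\rho_t$. By (12), the shell between these radii has conditional probability at most

$$K\rho_t(\|P_t\|+\rho_t)^{d-1}=O\big(t^{-1-(a/2-1/d)+d\epsilon}\big).$$

This is summable for small $\epsilon$. So from some time on, $x_t$ is inserted exactly when $\|x_t\|<\|P_t\|$. Since $P_t\to0$ and no request equals $0$, eventually $P_t$ is the past request of smallest norm.

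Up to finitely many exceptions, insertions are thus the lower records of the i.i.d. continuous variables $\|x_t\|$. The number of such records up to time $T$ is almost surely asymptotic to $\ln T$ [10]. This proves (c).

*2) Time averages.* From now on $a\le2/d$. Put $n_T=\sum_{t=t_0}^T\alpha_t$, which diverges, and $\langle F\rangle_T=n_T^{-1}\sum_{t=t_0}^T\alpha_tF_t$.

Let $V_t=f(Z_t,U_t)$, where $f$ is $C^1$ and $f,\nabla f$ have polynomial growth. We use two clocks. The clock $\gamma_t=\alpha_t$ is allowed when $f$ depends on $U$ alone, and the clock $\gamma_t=\eta_t$ is allowed when $d\ge2$. We claim that almost surely

$$\liminf_T\Big\langle\frac{\mathbb E_t\Delta V_t}{\gamma_t}\Big\rangle_T\ge0\ \text{ if }f\ge0,\qquad\lim_T\Big\langle\frac{\mathbb E_t\Delta V_t}{\gamma_t}\Big\rangle_T=0\ \text{ if }f\text{ is bounded}.\tag{13}$$

To see this, note that $\|\Delta Z_t\|\le K\sqrt{\eta_t}(1+\|Z_t\|)$. Without an insertion, $\|\Delta U_t\|\le K\sqrt{\alpha_t}(1+\|U_t\|)$. An insertion has probability at most $K\alpha_t(1+\|Z_t\|+\|U_t\|)^d$ and leaves $\|U_{t+1}\|\le K(1+\|Z_t\|+\|U_t\|)$. Also $\alpha_t\le K\eta_t$ for $d\ge2$. Lemma IV.1 therefore gives $\bar{\mathbb E}(\Delta V_t)^2\le K\gamma_t$ for either clock.

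The weights $w_t=\alpha_t/\gamma_t$ are non-increasing, and $\sum_tw_t^2\gamma_t/n_t^2\le K\sum_t\alpha_t/n_t^2<\infty$. By martingale convergence and Kronecker's lemma,

$$\sum_{t=t_0}^T w_t\mathbb 1_{\zeta>t}\,(\Delta V_t-\mathbb E_t\Delta V_t)=o(n_T).$$

Summation by parts shows that $\sum_{t=t_0}^Tw_t\Delta V_t$ is bounded below if $f\ge0$, and bounded if $f$ is bounded. This proves (13).

For $d\ge2$, apply (13) to $\|Z\|^q$ using (10). For $d=1$, note instead that $B_t\to0$ by (12). Then apply (13) to $\|U\|^q$ using (11). It follows that $\langle\|U\|^q\rangle_T$ and, for $d\ge2$, $\langle\|Z\|^q\rangle_T$ stay bounded for every $q$.

Let $\nu_T$ be the $\alpha$-weighted empirical law of $U_t$ if $d=1$, and of $(Z_t,U_t)$ otherwise. These laws are tight. Along a convergent subsequence, integrals of continuous functions of polynomial growth also converge. Errors of the form $o(1)$ times a polynomial in these variables average to zero. Below, we apply (13) to countable dense families of test functions and extend by continuity.

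By (9), (12) and the continuity of $\lambda$,

$$\Pr{}_t(\text{insertion})=\alpha_t\big(\beta_i\|W_t\|^d+o(1)(1+\|W_t\|)^d\big).$$

Thus, provided that $\liminf_T\langle\|W\|^d\rangle_T>0$,

$$N_T^{(i)}\sim\beta_i\,n_T\,\langle\|W\|^d\rangle_T.\tag{14}$$

*3) The case $d=1$.* Let $\psi$ be smooth, odd and compactly supported, and let $f(u)=\int_0^u\psi$. Without an insertion, $\Delta U_t=\sqrt{\alpha_t}\,g^{(i)}+o(\alpha_t)$. By (12) and (A3), $\mathbb E_tg^{(i)}=o(\sqrt{\alpha_t})$ and $\mathbb E_t(g^{(i)})^2\to\Sigma_i$. Taylor's formula and (9) give

$$\frac{\mathbb E_t\Delta f(U_t)}{\alpha_t}=\frac{\Sigma_i}2f''(U_t)+\lambda_i\int_{-|U_t|}^{|U_t|}\big(f(x)-f(U_t)\big)\,\mathrm dx+o(1)(1+|U_t|).$$

The integral equals $-2\int_0^{|U_t|}r\psi(r)\,\mathrm dr$. Let $\nu$ be a limit point of $\nu_T$, let $\Phi(r)=\nu(|u|>r)$, and put $\theta=(4\lambda_i/\Sigma_i)^{1/3}$. By (13),

$$\psi'(0)+\int_0^\infty\psi''\Phi\,\mathrm dr=\theta^3\int_0^\infty r\,\psi\,\Phi\,\mathrm dr.\tag{15}$$

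Functions $\psi$ vanishing near $0$ show that $\Phi''=\theta^3r\Phi$ on $(0,\infty)$ in the sense of distributions. Being bounded, $\Phi$ is a multiple of $\mathrm{Ai}(\theta r)$. For general $\psi$, two integrations by parts reduce (15) to $\psi'(0)(1-\Phi(0+))=0$. Hence

$$\Phi(r)=\mathrm{Ai}(\theta r)/\mathrm{Ai}(0)$$

for every limit point. Since $\int_0^\infty\mathrm{Ai}=1/3$, we obtain $\langle|W|\rangle_T\to1/(3\theta\,\mathrm{Ai}(0))$. With $\beta_i=2\lambda_i$, (14) gives (6).

*4) The order of growth for $d\ge2$.* Here $W_t=U_t-Z_t^{(i)}$, so $\langle\|W\|^d\rangle_T$ is bounded above. For the lower bound take $f(w)=\|w\|^2/(1+\|w\|^2)$. It satisfies $\|\nabla f(w)\|\le2\|w\|$ and $\nabla^2f(w)=2I+O(\|w\|)$, and it has bounded third derivatives.

Ignoring insertions, $\Delta W_t$ has size $O(\sqrt{\eta_t})$, conditional mean $\eta_tO(1+\|Z_t\|+\|W_t\|)$, and second moment matrix $\eta_t(\Sigma_i+o(1))$. An insertion changes $f$ by at most $1$ and has probability at most $K\eta_t(\|W_t\|^d+o(1))$. Therefore

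$$\frac{\mathbb E_t\Delta f(W_t)}{\eta_t}\ge\operatorname{tr}\Sigma_i-K\|W_t\|\,(1+\|Z_t\|+\|W_t\|)^d-o(1).$$

The left side averages to zero by (13), while $\operatorname{tr}\Sigma_i>0$. Hölder's inequality and the bounded moments give $\liminf_T\langle\|W\|^d\rangle_T>0$. By (14), the first claim of (b) follows.

*5) The limit for $d\ge3$ and $a<2/d$.* Now $1/t=o(\alpha_t)$, and $\alpha_t/\eta_t$ decays as a power of $t$. Let $\nu$ be a limit point of $\nu_T$, and let $\varphi\in C_c^\infty(\mathbb R^d)$.

First take $V_t=\varphi(U_t)e^{\mathrm i\langle\xi,Z_t\rangle}$ with the clock $\eta_t$. By (12), all changes in $U_t$ contribute $o(\eta_t)$ to the drift. Hence

$$\frac{\mathbb E_t\Delta V_t}{\eta_t}=\Big(-\mathrm i\langle\xi,HZ_t\rangle-\tfrac12\langle\xi,\Sigma\xi\rangle\Big)V_t+o(1)(1+\|Z_t\|).$$

By (13), the function $\chi(\xi)=\int\varphi(u)e^{\mathrm i\langle\xi,z\rangle}\,\mathrm d\nu$ satisfies

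$$\langle H\xi,\nabla\chi(\xi)\rangle+\tfrac12\langle\xi,\Sigma\xi\rangle\chi(\xi)=0.$$

So $\chi(\xi)e^{\langle\xi,\Gamma\xi\rangle/2}$ is constant along each curve $\tau\mapsto e^{-\tau H}\xi$. These curves tend to $0$, so the constant is $\chi(0)$. As $\varphi$ is arbitrary, $\nu=\mathcal N(0,\Gamma)\otimes\pi$ for some law $\pi$ with all moments finite.

Next take $V_t=\varphi(U_t)$ with the clock $\alpha_t$. By (9),

$$\frac{\mathbb E_t\Delta V_t}{\alpha_t}=\lambda_i\int_{\|x-Z_t^{(i)}\|<\|W_t\|}\big(\varphi(x)-\varphi(U_t)\big)\,\mathrm dx+o(1)(1+\|W_t\|)^d.$$

Averaging with (13) shows that $\pi$ solves (5).

For uniqueness, put $m(p)=\omega_d\mathbb E\|p-G\|^d$. If a solution $\pi$ of (5) has finite $d$-th moment, then $m\pi$ is a finite invariant measure of the Markov kernel with density

$$\Pr(\|x-G\|<\|p-G\|)/m(p).$$

This density is positive for all $x\ne p$. The kernel is therefore irreducible and has at most one invariant probability measure, which determines $\pi$. Thus $\nu_T\to\mathcal N(0,\Gamma)\otimes\pi_i$, and (14) gives the second claim of (b).

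Finally, $\alpha_t$ is proportional to $t^{-ad/2}$ with $ad/2<1$. By summation by parts, an average that converges with these weights has the same limit with weights $t^{-a'}$, for any $a'<1$. Taking $a'=0$ gives the empirical law in Theorem IV.3. Taking $a'=a$ and the functions $\|u\|^2$ and $\|z^{(i)}\|^2$ gives the limit $A_i$. ∎

## APPENDIX C: PROOF OF THEOREM IV.3 (a) AND (b)

Equation (5) is invariant under a common rescaling of $P$ and $G$, so assume $\operatorname{tr}\Gamma_i=1$. Let $\mathrm de$ be the uniform probability measure on the unit sphere, and define

$$\bar F(r)=\Pr(\|P\|>r),\qquad M(x)=\frac{\mathbb E\|x-G\|^d}{\|x\|^d},\qquad I(r)=\int\frac{\mathrm de}{M(re)}.$$

If $\|p\|>\|x\|$, the event $\|x-G\|<\|p-G\|$ requires $G$ to lie in a half-space containing the origin. It therefore has probability at least $1/2$. So the probability on the right of (5) lies between $\bar F(\|x\|)/2$ and $1$. In polar coordinates this gives, for almost every $r$,

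$$\frac d{2r}\,I(r)\,\bar F(r)\le-\bar F'(r)\le\frac dr\,I(r).\tag{16}$$

*Part (a).* Jensen's inequality gives $M(re)\ge(1+r^{-2})^{d/2}$. Substituting $z=r^2/(1+r^2)$ in the upper bound of (16),

$$\Pr(\|P\|^2\le u)\le\int_0^{u/(1+u)}\frac d2\,\frac{z^{d/2-1}}{1-z}\,\mathrm dz\le(1+u)\Big(\frac u{1+u}\Big)^{d/2}.$$

This is (7). For $u=(1-\epsilon)d/(2\ln d)$ the bound tends to zero, which gives the lower bound on $A_i$.

*Part (b).* Write $x=re$, $v=d/r^2$ and $\kappa_e=d\langle e,\Gamma_ie\rangle$. Then $0\le\kappa_e\le\kappa$ and $\int\kappa_e\,\mathrm de=1$. We first show that, uniformly for $0<v\le3\ln d$,

$$\ln M(x)=\frac v2(1+\kappa_e)+o(1).\tag{17}$$

Let $\Xi=\|x-G\|^2/r^2$, so that $M(x)=\mathbb E\,\Xi^{d/2}$. The inequality $\Xi\le e^{\Xi-1}$ and a Gaussian integral give

$$M(x)\le\mathbb E\,e^{v\|G\|^2/2-v\langle x,G\rangle}=\det(I-v\Gamma_i)^{-1/2}\exp\Big(\frac{v^2}2\big\langle x,\Gamma_i(I-v\Gamma_i)^{-1}x\big\rangle\Big).$$

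The logarithm of the right side is at most $\frac v2(1+\kappa_e)/(1-v\kappa/d)$. This is the upper half of (17).

For the lower half, let $L$ be the likelihood ratio of $\mathcal N(-v\Gamma_ix,\Gamma_i)$ with respect to $\mathcal N(0,\Gamma_i)$, and let $d'=d/(d-2)$. Direct computation gives

$$\mathbb E[L\,\Xi]=\frac{\|x+v\Gamma_ix\|^2+1}{r^2}\ge1+\frac vd(1+2\kappa_e),\qquad\mathbb EL^{d'}=e^{d'(d'-1)v\kappa_e/2}.$$

Hölder's inequality with exponents $d/2$ and $d'$ then yields

$$\ln M(x)\ge\frac d2\ln\Big(1+\frac vd(1+2\kappa_e)\Big)-\frac{d'v\kappa_e}2=\frac v2(1+\kappa_e)-o(1).$$

This proves (17).

We now average over directions. Concentration on the sphere [16] states that a $\Lambda$-Lipschitz function $f$ of mean zero satisfies $1\le\int e^f\,\mathrm de\le e^{K_0\Lambda^2/d}$, with $K_0$ an absolute constant. The function $v(1-\kappa_e)/2$ has mean zero and is $v\kappa$-Lipschitz. So (17) gives

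$$I(r)=e^{-v+o(1)}\qquad\text{uniformly for }0<v\le3\ln d.\tag{18}$$

Fix $0<\epsilon<1$. By (7), $\Pr(\|P\|^2\le d/(3\ln d))\to0$. By (16) and (18), the range $(1+\epsilon)\ln d\le d/\|P\|^2\le3\ln d$ has probability at most

$$\frac d2(\ln3)\,d^{-1-\epsilon}e^{o(1)},$$

which also tends to zero. Hence $\mathbb E\|P\|^2\ge(1-o(1))\,d/((1+\epsilon)\ln d)$.

For the upper bound, let $r_1^2=d/((1-\epsilon)\ln d)$. For large $d$ and all $r\ge r_1$, (18) gives $I(r)\ge d^{\epsilon-1}/2$. Integrating the lower bound in (16) gives $\bar F(r)\le(r_1/r)^{d^\epsilon/4}$. Therefore

$$\mathbb E\|P\|^2=\int_0^\infty2r\bar F(r)\,\mathrm dr\le(1+o(1))\,r_1^2.$$

Letting $\epsilon\to0$ completes the proof. ∎

## APPENDIX D: PROOF OF THEOREM IV.4

On $\mathcal E$, the conditional probability of an insertion at time $t$ is $(1+o(1))\beta_ib/t$. Lévy's lemma gives the load.

Let $b_\pm=(1\pm\frac1{20})\beta_ib$. Since $\beta_ib\ge5$, we have $b_->2$ and $b_+/(b_--2)<2$. Choose $\delta$ and $t_0$ so that the insertion probability lies in $[b_-/t,\,b_+/t]\subset[0,1]$ whenever $t_0\le t<\zeta$.

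Let $\sigma$ be the last insertion time in $[t_0,t)$. By successive conditioning,

$$\Pr{}_n(\sigma=n,\ \zeta>t)\le\mathbb 1_{\zeta>n}\,\frac{b_+}n\prod_{n<j<t}\Big(1-\frac{b_-}j\Big)\le\mathbb 1_{\zeta>n}\,\frac{b_+}n\Big(\frac{n+1}t\Big)^{b_-}.$$

Similarly, the probability that $\zeta>t$ and no insertion has occurred is $O(t^{-b_-})$.

If $\sigma=n$, then $\|P_t\|\le\|Y_n\|+\ell_n$, and this bound is determined before $x_n$ arrives. For large $n\le t$, Minkowski's inequality gives

$$\bar{\mathbb E}(\|Y_n\|+\ell_n)^2\le\big(\sqrt{B\eta_n}+\ell_n\big)^2\le(t/n)^2\big(\sqrt{B\eta_t}+\ell_t\big)^2.$$

The finitely many remaining values of $n$ contribute $O(t^{-b_-})$. Summing over $n$,

$$\bar{\mathbb E}\|P_t\|^2\le O(t^{-b_-})+\Big(\frac{b_+}{b_--2}+o(1)\Big)\big(\sqrt{B\eta_t}+\ell_t\big)^2.$$

Since $t^{-b_-}=o(\ell_t^2)$, the claim follows. ∎

## REFERENCES

[1] A. Sabnis, T. Si Salem, G. Neglia, M. Garetto, E. Leonardi, and R. K. Sitaraman. GRADES: Gradient descent for similarity caching. In *IEEE INFOCOM*, 2021. Journal version: *IEEE/ACM Trans. Netw.*, 31(1):30–41, 2023.

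[2] F. Falchi, C. Lucchese, S. Orlando, R. Perego, and F. Rabitti. A metric cache for similarity search. In *LSDS-IR*, 2008.

[3] S. Pandey, A. Broder, F. Chierichetti, V. Josifovski, R. Kumar, and S. Vassilvitskii. Nearest-neighbor caching for content-match applications. In *WWW*, 2009.

[4] G. Neglia, M. Garetto, and E. Leonardi. Similarity caching: Theory and algorithms. *IEEE/ACM Trans. Netw.*, 30(2):475–486, 2022.

[5] T. Si Salem, G. Neglia, and D. Carra. Ascent similarity caching with approximate indexes. arXiv:2107.00957.

[6] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong. Continuous semantic caching for low-cost LLM serving. arXiv:2604.20021, 2026.

[7] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Consistent k-clustering for general metrics. arXiv:2011.06888.

[8] G. So, G. Mahajan, and S. Dasgupta. Convergence of online k-means. arXiv:2202.10640.

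[9] C. Tang and C. Monteleoni. Convergence rate of stochastic k-means. arXiv:1610.04900.

[10] A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand*, 8:7–13, 1962.

[11] J. Ferkinghoff-Borg, M. H. Jensen, J. Mathiesen, P. Olesen, and K. Sneppen. Competition between diffusion and fragmentation: An important evolutionary process of nature. *Phys. Rev. Lett.*, 91:266103, 2003.

[12] J. A. Ferejohn, R. D. McKelvey, and E. W. Packel. Limiting distributions for continuous state Markov voting models. *Social Choice and Welfare*, 1:45–67, 1984.

[13] M. Pelletier. An almost sure central limit theorem for stochastic approximation algorithms. *J. Multivariate Anal.*, 71:76–93, 1999.

[14] D. Lamberton and G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, 8(3):367–405, 2002.

[15] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

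[16] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
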